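# Prime Implicates Beyond $\mathcal K$: Serial Logics, Knowledge, and Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Prime implicates and prime implicants are standard tools in knowledge compilation and abduction. Bienvenu (2009) extended them to the modal logic $\mathcal K$ by means of a definition of clauses and terms, **D4**, which retains five characteristic properties of the propositional notions. She left open the case of logics of knowledge and belief and of expressive description logics. We study these logics under local consequence, with an infinite supply of variables. We first show that, in every normal unimodal logic, the success of **D4** depends on just five fixed formulae. We then classify all serial normal unimodal logics in which **D4** succeeds. Apart from two degenerate families, they are the logics with an independence property, a disjunction property, and a deduction theorem. Exactly six of the fifteen logics of the modal cube support **D4**, and none of them is reflexive. In the second half of the paper, we restrict **D4** by a decidable semantic condition. The new definition has all five properties in every finite fusion of logics of the cube, including multi-agent S4 and S5, and in the description logic $\mathcal{ALCI}$. By contrast, in $\mathcal{ALCN}$ and $\mathcal{ALCQ}$ no definition has the five properties if its terms are conjunctions of literals, are closed under conjunction and renaming, and suffice for disjunctive normal forms.

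## 1. Introduction

The prime implicates of a propositional formula are its strongest clausal consequences, and its prime implicants are the weakest terms that entail it. The former are a classical target for knowledge compilation, and the latter serve as explanations in abduction (Marquis, 2000; Darwiche & Marquis, 2002). Both applications depend on one fact: finitely many prime objects account for all of the implicates or implicants of a formula.

Modal logic has no agreed notion of clause or term, and this fact can hold or fail according to the notion chosen. Bienvenu (2009) compared six definitions for $\mathcal K$. Only one, called **D4**, satisfied all of her five requirements: Finiteness, Covering, Equivalence, Implicant-Implicate Duality, and Distribution. In **D4**, every formula $\Box\psi$ or $\Diamond\psi$ counts as a literal. She closed her paper by asking about other logics, in particular those of knowledge and belief and the description logics of the semantic web.

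Related work has concentrated on compilation languages and algorithms. There are normal forms for $\mathcal{ALC}$ (Bienvenu, 2008), for single-agent S5 (Bienvenu, Fargier, & Marquis, 2010), and for multi-agent $\mathcal K$ and K45 (Fang, Wang, Wang, & Wen, 2018). Raut (2015) uses **D4** to compute theory prime implicates in the logic T. To our knowledge, it has not been determined in which logics **D4** keeps the five properties, or whether another definition can take its place when it loses them.

Our first contribution is a classification. For an arbitrary normal unimodal logic, we reduce the five properties of **D4** to the behaviour of five clauses of length two. For serial logics, we show that there are exactly three ways for **D4** to succeed. In two of them, prime implicates perform no decomposition of modalized formulae. The third is described by an independence property, a form of the rule of disjunction (Lemmon & Scott, 1977), and a deduction theorem. We assume neither Kripke completeness nor finite axiomatizability. It follows that **D4** succeeds in KD45 and fails in T, S4, and S5.

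Our second contribution is a definition that does work for knowledge. In a reflexive logic, enlarging **D4** can only succeed by making every formula a term. We therefore shrink it, keeping the terms that are preserved by a certain operation on models. This yields computable prime implicates with all five properties in every finite fusion of logics of the modal cube and of the minimal tense logic. In $\mathcal K$ the definition coincides with **D4**.

Our third contribution shows that such a repair is not always available. In $\mathcal{ALC}$ with number restrictions, every way of selecting terms among the conjunctions of literals fails, provided that the selection is closed under conjunction and renaming and suffices for disjunctive normal forms.

Several ingredients have a history elsewhere. Finite covering sets in free modal algebras appear in the study of finitary adjoints by Santocanale (2008). Obtaining closure under conjunction and variable elimination from preservation under operations is a familiar idea in clone theory (Geiger, 1968). Our operation on models is a variant of the usual technique of unravelling a model and then closing its relations (Blackburn, de Rijke, & Venema, 2001).

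The paper proceeds as follows. After the preliminaries, Section 3 says what we accept as a definition of terms and explains the special position of **D4**. Section 4 contains the classification. Section 5 treats knowledge, inverse roles, and counting. We end with some open questions. All proofs are given in the appendix.

## 2. Preliminary Definitions and Notation

We refer to Blackburn et al. (2001) for background. Formulae are built from a countably infinite set of variables using $\top$, $\bot$, the Boolean connectives, $\Box$, and $\Diamond$. There is one modality until Section 5, where there are finitely many. We write $var(\varphi)$ for the set of variables of $\varphi$, and say that $\varphi$ is *over* $V$ if $var(\varphi)\subseteq V$. The *depth* of a formula is its maximal nesting of modalities. We abbreviate $\psi\wedge\Box\psi\wedge\dots\wedge\Box^k\psi$ by $\Box^{\le k}\psi$.

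A *logic* $L$ is a consistent normal modal logic. It is *serial* if $\Diamond\top\in L$. The *modal cube* consists of the fifteen logics obtained from $\mathcal K$ by adding some of the axioms D, T, B, 4, and 5. Once $L$ is fixed, $\varphi\models\psi$ means $\varphi\to\psi\in L$, and equivalence ($\equiv$) and consistency are understood accordingly. Entailments are preserved by uniform substitution.

We write $x\Vdash\varphi$ for truth at a world or pointed model $x$. An *$L$-model* is a Kripke model in which all theorems of $L$ hold everywhere. We use three standard facts.

**F1** Every consistent set of formulae holds at some world of an $L$-model.

**F2** Reinterpreting the variables of an $L$-model by formulae produces an $L$-model.

**F3** Let $L$ be serial and let $v$ be a truth assignment. Let $u_v$ be a single reflexive world with valuation $v$, and let $\varphi[v]$ result from replacing each variable of $\varphi$ by its truth value. Then $u_v$ is an $L$-model, and $u_v\Vdash\varphi$ iff $\varphi[v]$ is consistent iff $\varphi[v]\in L$.

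Fact **F3** holds because every variable-free formula is equivalent in KD to $\top$ or $\bot$ (cf. Makinson, 1971).

A *basic literal* is a formula $p$, $\neg p$, $\Box\psi$, or $\Diamond\psi$, and a *basic term* is a conjunction of basic literals. Up to negation normal form, these are the literals and terms of **D4**. With one modality, a basic term can be written as
$$\alpha\wedge\Box\beta\wedge\Diamond\delta_1\wedge\dots\wedge\Diamond\delta_n,$$
where $\alpha$ is a conjunction of propositional literals. It is a *modal term* if $\alpha$ is empty. A *modalized formula* is a Boolean combination of formulae $\Box\psi$ and $\Diamond\psi$, and so is equivalent to a disjunction of modal terms.

For finite $V$, we write $x\sim_{V,k}y$ if $x$ and $y$ satisfy the same formulae over $V$ of depth at most $k$. For $k\geq 1$, this holds iff $x$ and $y$ agree on $V$ and, for each modality, their successors fall into the same $\sim_{V,k-1}$-classes. There are finitely many classes. Each is defined by a basic term over $V$ of depth at most $k$, called a *$(V,k)$-type* (Fine, 1975).

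## 3. Clauses and Terms in an Arbitrary Logic

To prove that no definition of a certain kind exists, we need to say what counts as a definition.

**Definition 1.** A *term system* for $L$ is a set of formulae, called *terms*, such that:

1. $\top$, $\bot$, and the propositional literals are terms;
2. the terms are closed under conjunction, equivalence, and permutations of the variables;
3. every formula is equivalent to a finite disjunction of terms.

A *clause* is a formula whose negation is a term. The system is *basic* if every term is equivalent to a basic term.

We identify **D4** with the largest basic system.

**Definition 2.** An *implicant* of $\varphi$ is a term that entails $\varphi$. It is *prime* if no implicant of $\varphi$ is strictly weaker. Implicates and prime implicates are defined dually. A *cover* of $\varphi$ is a finite set of implicants such that every implicant of $\varphi$ entails one of them. A term system is *adequate* if every formula has a cover.

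The five properties of Bienvenu (2009) are the following, each taken together with its dual.

**Finiteness** A formula has finitely many prime implicants up to equivalence.

**Covering** Each implicant of a formula entails a prime one.

**Equivalence** A formula holds exactly where one of its prime implicants holds.

**Implicant-Implicate Duality** The prime implicants of $\varphi$ are, up to equivalence, the negations of the prime implicates of $\neg\varphi$.

**Distribution** Each prime implicant of a conjunction is equivalent to a conjunction of prime implicants of the conjuncts.

**Lemma 3.** *A term system has the five properties if and only if it is adequate.*

By duality, we may work with implicants throughout. Our main tool is that Finiteness forces the elimination of foreign variables.

**Lemma 4.** *If $\varphi$ has a cover, then each prime implicant of $\varphi$ is equivalent to a formula over $var(\varphi)$. In a basic system, this formula can be taken to be a basic term.*

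Thus an implicant $\tau$ of such a $\varphi$ satisfies $\tau\models\pi\models\varphi$ for some prime $\pi$ over $var(\varphi)$. We can then substitute freely for the other variables of $\tau$, and every instance entails the same $\pi$. Definitions 1 and 2 and both lemmas apply unchanged to the richer languages of Section 5.

**Theorem 5.** *Let $\mathcal T$ be an adequate term system for $L$.*

1. *If $\mathcal T$ contains $\Diamond p$ and all formulae $\Box\beta$, then $\mathcal T$ contains **D4**.*
2. *Let $L=\mathcal K$. Suppose that, up to equivalence, $\mathcal T$ consists of the conjunctions of members of a set of basic literals which contains $\Diamond p$ and is closed under negation. Then $\mathcal T$ is **D4**.*
3. *If $\Box\Box^{\le k}p\to p\in L$ for some $k$, and $\mathcal T$ contains all formulae $\Box\beta$, then $\mathcal T$ contains every formula.*

Statement 2 shows that the outcome of Bienvenu's comparison extends far beyond her six candidates. Statement 3 applies to every extension of T. In these logics, if all formulae $\Box\beta$ are terms of an adequate system, then each formula is its own sole prime implicate.

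## 4. Prime Implicates/Implicants under D4

We begin with a criterion that is valid for all logics.

**Theorem 6.** ***D4** is adequate for a unimodal logic $L$ if and only if each of the following formulae has a cover:*
$$p\vee q,\qquad p\vee\Box q,\qquad p\vee\Diamond q,\qquad \Box p\vee\Box q,\qquad \Diamond p\vee\Box q.$$

The criterion places no bound on the size or depth of these covers. For serial logics, however, very little can happen. Consider three properties that a logic may have.

**Independence** If $\alpha$ is a consistent conjunction of propositional literals and $M$ is a consistent modalized formula, then $\alpha\wedge M$ is consistent.

**Disjunction** If $\Box\beta\models\Box\chi_1\vee\dots\vee\Box\chi_n$ with $n\ge1$, then $\Box\beta\models\Box\chi_i$ for some $i$.

**Deduction** There is a formula $\iota(p,q)$ such that $\Box\iota(p,q)\wedge\Box p\models\Box q$, and such that $\Box\beta\models\Box\iota(\psi,\chi)$ whenever $\Box\beta\wedge\Box\psi$ is consistent and entails $\Box\chi$.

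For $n=1,2$, let $\mathfrak F_n$ be the frame consisting of an irreflexive root and $n$ successors, each of which sees only itself.

**Theorem 7.** ***D4** is adequate for a serial unimodal logic $L$ if and only if one of the following holds:*

*(A) every formula is equivalent to a basic term;*

*(B) $L$ has Independence, and every modalized formula is equivalent to a modal term;*

*(C) $L$ has Independence, Disjunction, and Deduction.*

*More precisely, adequacy implies (A) if $\mathfrak F_1$ does not validate $L$, (B) if $\mathfrak F_1$ validates $L$ and $\mathfrak F_2$ does not, and (C) if $\mathfrak F_2$ validates $L$. Each of the three conditions implies adequacy even if $L$ is not serial.*

Cases (A) and (B) are degenerate, since every modalized formula is then its own sole prime implicate. The main step of the proof concerns case (C). There, adequacy lifts the branching of the three-point frame $\mathfrak F_2$ to arbitrary consistent modal terms.

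**Corollary 8.**

1. ***D4** is adequate for a logic containing S4 if and only if the logic contains $p\to\Box(\Diamond p\to p)$.*
2. *In the modal cube, **D4** is adequate exactly for $\mathcal K$, KD, K4, KD4, K45, and KD45. It is also adequate for the provability logic GL.*

Our arguments make heavy use of fresh variables. One might hope to avoid the negative results by fixing a finite vocabulary, but this does not rescue T or S4.

**Theorem 9.** *If $\mathrm T\subseteq L\subseteq\mathrm{S4.3}$, then $p\leftrightarrow q$ has no cover under **D4** in the language whose only variables are $p$ and $q$.*

## 5. Logics of Knowledge and Description Logics

We now allow finitely many modalities $\Box_a$. As usual, we regard description logic concepts as modal formulae and roles as modalities (Schild, 1991).

### 5.1 Knowledge and Inverse Roles

Call $L$ a *standard fusion* if it is a fusion of finitely many logics of the cube and copies of the minimal tense logic. Each modality $a$ thus either has a logic $L_a$ from the cube or belongs to a pair $a,\bar a$ of mutually converse modalities, and there are no other interactions. Multi-agent S4, S5, and KD45 are examples, as is $\mathcal{ALCI}$. Standard fusions are complete for their usual frames, which we call *$L$-frames*. They are also decidable and have the finite model property (Gabbay, Kurucz, Wolter, & Zakharyaschev, 2003, ch. 4).

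**Example 10.** **D4** fails in $\mathcal{ALCI}$, and also in multi-agent S5, where we put $\bar a=a$. The term $s\wedge\Diamond_a\Box_{\bar a}(s\to(p\leftrightarrow q))$ entails $p\leftrightarrow q$. If **D4** were adequate, Lemma 4 and the substitution of $p\leftrightarrow q$ for $s$ would give a basic term $\pi$ over $\{p,q\}$ with
$$(p\leftrightarrow q)\wedge\Diamond_a\top\models\pi\models p\leftrightarrow q.$$
Take three worlds satisfying $p\wedge q$, $\neg p\wedge\neg q$, and $p\wedge\neg q$, and let all relations be universal. Since $\pi$ holds at the first two, it has no propositional literal. It therefore holds at the third, which is impossible.

In $\mathcal K$, one can place a new root above any collection of models. In the logics now under study, the resulting structure must be repaired before it is based on an $L$-frame, and the repair may falsify a term. We shall keep the terms that survive it.

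**Definition 11.** A *pre-model* is a pointed model $x=(\mathfrak M,w)$ such that:

1. the submodel $\mathfrak M_0$ generated by the successors of $w$ is empty or based on an $L$-frame;
2. $w$ has an $a$-successor whenever $L_a$ is serial;
3. the set of $a$-successors of $w$ is closed under $a$-successors whenever $L_a$ is K4, KD4, or S4.

Every pointed model on an $L$-frame is a pre-model.

Call $a$ *direct* if $L_a$ is $\mathcal K$, KD, T, K4, KD4, or S4. A *path* of length $m\geq 0$ in $x$ is a sequence $w_0,a_1,w_1,\dots,a_m,w_m$ in which $w_0=w$, each $w_i$ is an $a_i$-successor of $w_{i-1}$, and no $a_i$ is direct. We forbid two consecutive labels $a$ if $L_a$ is K45, KD45, KB5, or S5, and three consecutive labels $a$ if $L_a$ is K5 or KD5. The *$a$-children* of a path are the paths extending it by one $a$-step. The path $s^a$ is obtained from $s$ by deleting all trailing $a$-steps.

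| Logic of $a$ | The $a$-successors of a path $s$ |
|---|---|
| $\mathcal K$, KD, K4, KD4 | the $a$-successors in $\mathfrak M_0$ of the last world of $s$ |
| T, S4 | as in the previous row, and $s$ itself |
| KB, KDB (with $\bar a=a$), tense | the $a$-children of $s$, and the parent of $s$ if its last label is $\bar a$ |
| KTB (with $\bar a=a$) | as in the previous row, and $s$ itself |
| K45, KD45 | the $a$-children of $s^a$ |
| KB5, S5 | as in the previous row, and $s^a$ if it has an $a$-child |
| K5, KD5 | the $a$-children of $s^a$, and also their $a$-children if $s\neq s^a$ |

Figure 1: Accessibility in the completion of a pre-model.

**Definition 12.** The *completion* $x^*$ of a pre-model $x$ consists of $\mathfrak M_0$, unchanged, together with all paths. A path has the valuation of its last world and the successors given in Figure 1. The root of $x^*$ is the path of length 0. A basic term $\kappa$ is *stable* if $x\Vdash\kappa$ implies $x^*\Vdash\kappa$ for every pre-model $x$.

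**Theorem 13.** *For every standard fusion, the formulae equivalent to stable terms form an adequate basic term system. Each prime implicant of a formula $\varphi$ of depth $d$ is equivalent to a stable term over $var(\varphi)$ of depth at most $d+1$. Stability is decidable, and the prime implicants and prime implicates of a formula are computable.*

The new notion extends the established ones and avoids the degeneracies of cases (A) and (B).

**Theorem 14.** *In the system of Theorem 13:*

1. *the prime implicants of a propositional formula are its classical prime implicants;*
2. *every implicant of $\Box_ap\vee\Box_aq$ entails $\Box_ap$ or $\Box_aq$;*
3. *if every component of the fusion is $\mathcal K$, KD, K4, or KD4, then the system is **D4**.*

**Example 15.** In multi-agent S5, the formula $\Box_a(p\vee q)$ is not stable, since the root of a pre-model may falsify $p\vee q$ and becomes its own successor in the completion. The terms $p\wedge\Box_a(p\vee q)$ and $q\wedge\Box_a(p\vee q)$ are stable. They are the two prime implicants of $\Box_a(p\vee q)$, because any implicant entails $p\vee q$ and hence, by Theorem 14, entails $p$ or $q$.

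### 5.2 Number Restrictions

The logic $\mathcal{ALCQ}$ adds formulae $\Diamond_a^{\ge n}\psi$ and $\Diamond_a^{\le n}\psi$, which bound the number of $a$-successors satisfying $\psi$. Its fragment $\mathcal{ALCN}$ allows them only for $\psi=\top$. We count these formulae as basic literals.

**Theorem 16.** *No basic term system is adequate for $\mathcal{ALCN}$ or for $\mathcal{ALCQ}$. The same holds for the normal unimodal logic of frames in which every world has at most four successors.*

Figure 2 collects the results for particular logics.

| Logic | **D4** is adequate | Some basic system is adequate |
|---|---|---|
| $\mathcal K$, KD, K4, KD4, K45, KD45, GL | yes | yes |
| T, KB, KDB, KTB, K5, KD5, KB5, S4, S5 | no | yes |
| multi-agent S5, $\mathcal{ALCI}$ | no | yes |
| $\mathcal{ALCN}$, $\mathcal{ALCQ}$ | no | no |

Figure 2: Existence of prime implicates with the five properties. The entry for $\mathcal K$ is due to Bienvenu (2009).

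## 6. Conclusion and Future Work

We have classified the serial unimodal logics in which **D4** has the five properties, and given a five-formula criterion for all unimodal logics. The standard logics of knowledge fail this criterion, but stable terms restore the five properties for any finite number of agents, and also for inverse roles. For $\mathcal{ALCN}$ and $\mathcal{ALCQ}$, no basic term system can do so.

Stability has a price. It is a semantic condition, and we do not claim that it can be tested in polynomial time. Our algorithm enumerates types and is not practical. The complexity of recognition and the worst-case number of prime implicates in multi-agent S5 are therefore natural next questions.

Two other questions remain. Theorem 7 gives only sufficient conditions for non-serial logics, where variable-free formulae may separate regions that behave differently. Also, Theorems 13 and 16 do not cover transitive roles that have inverses, or the combination of inverse roles with counting.

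## Appendix A. Proofs

**Proof of Lemma 3.** The weakest members of a cover are, up to equivalence, exactly the prime implicants. Hence the existence of covers amounts to Finiteness and Covering for implicants. Negation exchanges the implicants of $\varphi$ with the implicates of $\neg\varphi$ and reverses entailment. This gives Duality and the dual half of every property.

The other two properties follow as in Bienvenu (2009). A formula is a disjunction of terms, each of which entails one of its prime implicants, which gives Equivalence. A prime implicant $\kappa$ of $\bigwedge_i\varphi_i$ entails a prime implicant $\kappa_i$ of each $\varphi_i$. Since $\bigwedge_i\kappa_i$ is an implicant of $\bigwedge_i\varphi_i$, it is equivalent to $\kappa$. ∎

**Proof of Lemma 4.** Let $\pi(\bar r)$ be a prime implicant, where $\bar r$ lists its variables outside $var(\varphi)$. Take infinitely many pairwise disjoint fresh copies $\bar r_1,\bar r_2,\dots$ of $\bar r$. Each $\pi(\bar r_i)$ is a prime implicant of $\varphi$, so $\pi(\bar r_i)\equiv\pi(\bar r_j)$ for some $i\ne j$. Substituting $\bar r$ for $\bar r_i$ and $\top$ for each variable of $\bar r_j$ gives $\pi(\bar r)\equiv\pi(\top,\dots,\top)$. If $\pi$ is a basic term, the latter formula simplifies to one. ∎

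**Proof of Theorem 5.** In (1) and (3), let $r$ be a fresh variable.

(1) The term $\Diamond r\wedge\Box(r\to\delta)$ entails $\Diamond\delta$, so it entails an implicant $\pi$ of $\Diamond\delta$ in which $r$ does not occur. Substituting $\delta$ for $r$ gives $\Diamond\delta\equiv\pi$. Thus all basic literals are terms.

(2) By (1), it suffices to show that each $\Box\beta$ is a term. By Definition 1, $\Box\beta$ is equivalent to a Boolean combination of variables and of terms $\Box\psi_1,\dots,\Box\psi_n$. Let $\beta'$ be the conjunction of those $\psi_i$ that $\beta$ entails. Take a new root having, for each remaining $\psi_i$, one successor that satisfies $\beta\wedge\neg\psi_i$. The root satisfies $\Box\beta$. If $\beta'\wedge\neg\beta$ were satisfiable, adding a successor satisfying it would falsify $\Box\beta$ without changing any variable or any $\Box\psi_i$ at the root. Hence $\beta\equiv\beta'$, and $\Box\beta$ is equivalent to a conjunction of terms.

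(3) For any $\varphi$, the term $r\wedge\Box\Box^{\le k}(r\to\varphi)$ entails $\varphi$. It therefore entails an implicant $\pi$ of $\varphi$ in which $r$ does not occur. Substituting $\varphi$ for $r$ gives $\varphi\equiv\pi$. ∎

From here through the proof of Theorem 9, the term system is **D4**.

**Lemma 6.1** *If the five formulae of Theorem 6 have covers, then so does every disjunction $\lambda$ of two basic literals.*

*Proof.* A disjunction of two $\Diamond$-formulae, or of two propositional literals on the same variable, is a term and covers itself. In every other case, replace the formulae $\psi_i$ under the outermost modalities of $\lambda$ by distinct fresh variables $q_i$. The result $\lambda_0$ is one of the five formulae, up to order, renaming, and negation of variables. These operations preserve covers. So $\lambda_0$ has a cover $C$, which by Lemma 4 we may take to consist of basic terms over $var(\lambda_0)$.

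Let $\sigma$ substitute $\psi_i$ for $q_i$, and let $C'$ be a cover of $p\vee q$ by basic terms over $\{p,q\}$. We claim that the following implicants cover $\lambda$:

- $\bot$;
- $\sigma\pi$, for each $\pi\in C$ having no conjunct $q_i$ or $\neg q_i$;
- $\rho(\lambda,\lambda)$, for each modal term $\rho(p,q)\in C'$.

Let $\tau$ be a consistent implicant of $\lambda$. The list does not depend on the names of $q_i,p,q$, so we may assume that these variables, and a further variable $s$, do not occur in $\tau$ or $\lambda$. The term $\tau'=\tau\wedge\Box\bigwedge_i(q_i\leftrightarrow\psi_i)$ entails $\lambda_0$, hence some $\pi\in C$. Applying $\sigma$ gives $\tau\models\sigma\pi$. We are done unless $\pi$ has a conjunct $q_i$ or $\neg q_i$.

In that case $\tau'$ entails this conjunct. Substitute $\psi_i\leftrightarrow s$ for $q_i$, and $\psi_j$ for any other $q_j$. We find that $\tau\wedge\Box s$ entails $\psi_i\leftrightarrow s$ or its negation, respectively. Putting $\top$ for $s$ shows that $\tau$ entails $\psi_i$ or $\neg\psi_i$, respectively. In both cases,
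$$\tau\wedge\Box s\models s.$$
It follows that $\tau\wedge s\wedge\Box(s\to(p\vee q))$ entails $p\vee q$, and hence some $\rho\in C'$. Substituting $p\vee q$ for $s$ gives $\tau\wedge(p\vee q)\models\rho$. Both $\tau\wedge p\wedge\neg q$ and $\tau\wedge\neg p\wedge q$ are consistent, so $\rho$ is a modal term. Substituting $\lambda$ for $p$ and $q$ gives $\tau\models\rho(\lambda,\lambda)$. ∎

**Proof of Theorem 6.** Necessity is immediate. For sufficiency, note that conjoining members of covers of $\varphi$ and $\psi$ gives a cover of $\varphi\wedge\psi$. So we need only treat disjunctions of basic literals, which we do by induction on their length. A single literal covers itself.

Let $C$ be a cover of $\lambda$ by basic terms, and let $l$ be a basic literal. If a term $\tau$ entails $\lambda\vee l$, then the term $\tau\wedge\neg l$ entails $\lambda$. Hence $\tau\models\pi\vee l$ for some $\pi\in C$. Each $\pi\vee l$ entails $\lambda\vee l$ and is equivalent to a conjunction of two-literal disjunctions, so it has a cover by Lemma 6.1. The union of these covers is a cover of $\lambda\vee l$. ∎

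We prove the necessity part of Theorem 7 in five steps. **In Lemmas 7.1–7.5, $L$ is serial and D4 is adequate for $L$.**

**Lemma 7.1** *If $\mathfrak F_1$ does not validate $L$, then (A) holds.*

*Proof.* Some theorem fails in a model on $\mathfrak F_1$, and by **F3** it fails at the root. Replace each variable by $\top$, $\bot$, $p$, or $\neg p$, according to its values at the two worlds. We obtain a theorem over $\{p\}$, of depth $k$ say, which fails at the root when $p$ holds only at the other world. Any world of a serial model that satisfies $\neg p\wedge\Box\Box^{\le k}p$ is $\sim_{\{p\},k}$-equivalent to this root. By **F1**, $\Box\Box^{\le k}p\to p\in L$. Now apply Theorem 5(3). ∎

**Lemma 7.2** *If $\mathfrak F_1$ validates $L$, then $L$ has Independence.*

*Proof.* Suppose that $\alpha$ and $M$ are consistent and $\alpha\wedge M$ is not. We may assume that $M$ is a modal term, of depth $k$ say. Let $p,q,r$ be fresh. Let $\sigma$ replace each variable $z$ occurring positively in $\alpha$ by $r\to z$, and each variable $z$ occurring negatively in $\alpha$ by $r\wedge z$. Then $M\wedge\Box\Box^{\le k}r\wedge\neg r$ entails the inconsistent formula $\sigma(\alpha\wedge M)$. Substituting $p\vee q$ for $r$, we get
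$$M\wedge\Box\Box^{\le k}(p\vee q)\models p\vee q.$$

Lemma 4 gives a basic term $\pi$ over $\{p,q\}$ between the two sides. For both assignments $v$ that make exactly one of $p,q$ true, $M\models\pi[v]$, so $u_v\Vdash\pi$ by **F3**. Hence $\pi$ is a modal term. It therefore also holds at the root of $\mathfrak F_1$ when the successor has one of these valuations and the root falsifies $p$ and $q$. This contradicts $\pi\models p\vee q$. ∎

**Lemma 7.3** *If $\mathfrak F_1$ validates $L$ and $\mathfrak F_2$ does not, then (B) holds.*

*Proof.* Independence holds by Lemma 7.2. Some theorem fails at the root of a model on $\mathfrak F_2$. Replace the occurrences of variables outside modalities by their values at the root. The result is modalized, still fails at the root, and is a theorem by Independence. Next replace each variable by $\top$, $\bot$, $r$, or $\neg r$, according to its values at the two successors. We obtain a modalized theorem over $\{r\}$, of depth $k$ say, that fails at the root when $r$ holds at exactly one successor. As in Lemma 7.1, it follows that
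$$\Box(\Box^{\le k}r\vee\Box^{\le k}\neg r)\models\Box r\vee\Box\neg r.$$

Let $M=\Box\beta\wedge\bigwedge_i\Diamond\delta_i$ and $N=\Box\beta'\wedge\bigwedge_i\Diamond\delta'_i$ be modal terms. By adding conjuncts $\Diamond\top$, we may give them the same number of diamonds. For fresh $r$, the term
$$\Box(\Box^{\le k}r\vee\Box^{\le k}\neg r)\wedge\Box\big((r\wedge\beta)\vee(\neg r\wedge\beta')\big)\wedge\bigwedge_i\Diamond\big((r\wedge\delta_i)\vee(\neg r\wedge\delta'_i)\big)$$
entails $M\vee N$. It therefore entails a basic implicant $\pi$ of $M\vee N$ in which $r$ does not occur. Substituting $\top$ and $\bot$ for $r$ gives $M\vee N\equiv\pi$. If $\pi$ is consistent, it is a modal term by Independence, and otherwise $\pi\equiv\Diamond\bot$. So modal terms are closed under disjunction up to equivalence, which gives (B). ∎

**Lemma 7.4** *If $\mathfrak F_2$ validates $L$, then $L$ has Independence and Disjunction.*

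*Proof.* Since $\mathfrak F_1$ is a bounded morphic image of $\mathfrak F_2$, Lemma 7.2 gives Independence.

For modal terms $M=\Box\beta\wedge\bigwedge_i\Diamond\delta_i$ and $N=\Box\beta'\wedge\bigwedge_j\Diamond\delta'_j$ and a fresh variable $r$, put
$$M+_kN=\Box\big((\Box^{\le k}r\wedge\beta)\vee(\Box^{\le k}\neg r\wedge\beta')\big)\wedge\bigwedge_i\Diamond(r\wedge\delta_i)\wedge\bigwedge_j\Diamond(\neg r\wedge\delta'_j).$$
These formulae become stronger as $k$ grows. Call $M$ and $N$ *compatible* if all of them are consistent. Substituting $\neg r$ for $r$ shows that compatibility is symmetric. Let $U=\Box\top\wedge\Diamond\top$.

*Claim. If $U$ and $N$ are compatible and $M$ is consistent, then $M$ and $N$ are compatible.*

Suppose that $M+_kN$ is inconsistent. We may take $k$ to be at least the depths of $M$ and $N$. We may also assume that $M$ and $N$ share no variables. Indeed, let $M'$ result from renaming each variable $z$ of $M$ to a fresh $z'$. Then $M'+_kN$ entails the instance of $M+_kN$ under $z\mapsto(r\wedge z')\vee(\neg r\wedge z)$, and so is inconsistent too.

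Let $s$ be fresh, let $V=var(N)\cup\{r,s\}$, and put
$$\tau=\Box\big(s\vee(\Box^{\le k}r\wedge\beta)\vee(\Box^{\le k}\neg r\wedge\beta')\big)\wedge\bigwedge_i\Diamond\big(s\vee(r\wedge\delta_i)\big),$$
$$\varphi=\Diamond s\vee\neg\bigwedge_j\Diamond(\neg r\wedge\delta'_j).$$
Since $\tau\wedge\neg\varphi$ entails $M+_kN$, we have $\tau\models\varphi$. Lemma 4 gives a basic term $\pi$ over $V$ with $\tau\models\pi\models\varphi$.

Let $v$ make $r$ true and the rest of $V$ false. Substituting these values for the variables in $V$ turns $\tau$ into a formula equivalent to $M$. Hence $\tau$ is consistent, and $u_v\Vdash\pi$ by **F3**. By Independence, $\pi$ is a modal term, say $\Box\theta\wedge\bigwedge_h\Diamond\epsilon_h$. As $u_v$ is its own only successor, it satisfies $\theta$ and every $\epsilon_h$.

By **F1**, some world $y$ of an $L$-model satisfies $U+_mN$ for all $m$. It has a successor satisfying $r$, and $r$ is constant on the submodel generated by each of its successors. Reinterpret each $z\in var(N)$ as $z\wedge\neg r$. This changes nothing in the submodels generated by the $\neg r$-successors. Obtain $y_0$ by further interpreting $s$ as $\bot$, and $y_1$ by interpreting $s$ as $r$. Both are pointed $L$-models by **F2**.

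We have $y_1\Vdash\tau$, so $y_1\Vdash\Box\theta$. The $\neg r$-successors generate the same submodels in $y_0$ as in $y_1$, so they satisfy $\theta$ in $y_0$. The $r$-successors of $y_0$ are bisimilar to $u_v$ over $V$, so they satisfy $\theta$ and every $\epsilon_h$. Therefore $y_0\Vdash\pi$. But $y_0$ falsifies $\varphi$. This contradiction proves the claim.

The frame $\mathfrak F_2$ shows that $U$ is compatible with itself. By the claim, every consistent modal term is compatible with $U$. By symmetry and a second use of the claim, any two consistent modal terms are compatible.

Now suppose that $\Box\beta\wedge\Diamond\neg\chi_i$ is consistent for each $i\le n$. Taking $M=\Box\beta\wedge\bigwedge_{j<i}\Diamond\neg\chi_j$ and $N=\Box\beta\wedge\Diamond\neg\chi_i$, we have $M+_0N\models M\wedge N$. By induction, $\Box\beta\wedge\bigwedge_{i\le n}\Diamond\neg\chi_i$ is consistent. This is Disjunction. ∎

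**Lemma 7.5** *If $L$ has Independence and Disjunction, then it has Deduction.*

*Proof.* Let $\varphi$ be $\Box p\to\Box q$, and let $u$ be a single reflexive world satisfying $p$ and $q$. Call a formula $\theta$ over $\{p,q\}$ *good* if $u\Vdash\theta$ and $\Box\theta$ is a prime implicant of $\varphi$.

Suppose that $\Box\beta\wedge\Box\psi$ is consistent and entails $\Box\chi$. We first show that $\Box\beta\models\Box\theta(\psi,\chi)$ for some good $\theta$. By renaming, assume that $p$ and $q$ do not occur in $\beta,\psi,\chi$. The term
$$\tau=\Box\big(\beta\wedge(p\to\psi)\wedge(\chi\to q)\big)$$
entails $\varphi$, and hence a prime implicant $\pi$ that is a basic term over $\{p,q\}$. Substituting $\top$ for $p$ and $q$ shows that $\tau$ is consistent and that $u\Vdash\pi$. By Independence, $\pi$ has the form $\Box\theta\wedge\bigwedge_i\Diamond\delta_i$. Thus
$$\Box(\theta\wedge p)\models\Box q\vee\bigvee_i\Box\neg\delta_i.$$
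The world $u$ satisfies the left side and none of the $\Box\neg\delta_i$. Disjunction therefore gives $\Box\theta\models\varphi$. So $\pi\equiv\Box\theta$, and $\theta$ is good. Substituting $\psi,\chi$ for $p,q$ in $\tau\models\Box\theta$ gives the required entailment. The case $\beta=\psi=\chi=\top$ shows that a good formula exists.

It remains to show that $\Box\theta_1\equiv\Box\theta_2$ for all good $\theta_1,\theta_2$, since any good formula can then serve as $\iota$. Let $k$ bound their depths, let $r$ be fresh, and put
$$\tau'=\Box\big((\Box^{\le k}r\wedge\theta_1)\vee(\Box^{\le k}\neg r\wedge\theta_2)\big).$$
By **F3**, $\theta_1(\top,\top)$ is a theorem. Considering the two kinds of successor, we obtain $\tau'\models\Box\theta_1(r\to p,\,r\to q)$. Since $\Box\theta_1\wedge\Box p\models\Box q$, substitution gives $\tau'\wedge\Box p\models\Box(r\to q)$. Symmetrically, $\tau'\wedge\Box p\models\Box(\neg r\to q)$.

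So $\tau'$ entails $\varphi$, and hence an implicant $\pi'$ of $\varphi$ in which $r$ does not occur. Substituting $\top$ and $\bot$ for $r$ shows that both $\Box\theta_1$ and $\Box\theta_2$ entail $\pi'$. Being prime, both are equivalent to $\pi'$. ∎

**Proof of Theorem 7.** Necessity follows from Lemmas 7.1–7.5. For sufficiency, let $L$ be any unimodal logic. In case (A), each formula covers itself. In the other cases we use Theorem 6.

By Independence, each of $p\vee q$, $p\vee\Box q$, and $p\vee\Diamond q$ is covered by its two disjuncts. In case (B), the other two formulae cover themselves. In case (C), let $\tau=\alpha\wedge\Box\beta\wedge\bigwedge_i\Diamond\delta_i$ be consistent.

If $\tau\models\Box p\vee\Box q$, then Independence gives $\Box\beta\models\Box p\vee\Box q\vee\bigvee_i\Box\neg\delta_i$. By Disjunction and the consistency of $\tau$, we get $\tau\models\Box p$ or $\tau\models\Box q$.

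If $\tau\models\Diamond p\vee\Box q$, then Independence gives $\Box(\beta\wedge\neg p)\models\Box q\vee\bigvee_i\Box\neg\delta_i$. If the left side is inconsistent or entails some $\Box\neg\delta_i$, then $\tau\models\Diamond p$. Otherwise it entails $\Box q$ by Disjunction, and $\tau\models\Box\iota(\neg p,q)$ by Deduction. So $\{\Diamond p,\Box\iota(\neg p,q)\}$ is a cover. ∎

**Proof of Corollary 8.** (1) If $L$ contains the stated formula, then $\varphi\equiv\Diamond\varphi\wedge\Box(\Diamond\varphi\to\varphi)$ for all $\varphi$, so (A) holds. Conversely, $\mathfrak F_1$ does not validate S4, so adequacy implies (A). Then $p\leftrightarrow q$ is equivalent to a basic term over $\{p,q\}$, which must be a modal term. Substituting $\top$ for $q$ gives $p\equiv\Box\beta\wedge\bigwedge_i\Diamond\delta_i$ for some $\beta$ and $\delta_i$. By axiom 4, $p\models\Box\Box\beta$ and $\Diamond p\models\Diamond\delta_i$. Hence $p\models\Box(\Diamond p\to p)$.

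(2) *Positive cases.* All seven logics are Kripke complete. Given finitely many pointed models, form their disjoint union and add a root, with any valuation, that sees all successors of the given points. This preserves the frames of $\mathcal K$, KD, K4, KD4, and GL, and proves Independence and Disjunction for these logics.

For Deduction, take $\iota=p\to q$ in $\mathcal K$ and KD, and $\iota=(p\wedge\Box p)\to q$ in the transitive cases. If $\Box\beta\not\models\Box\iota(\psi,\chi)$, some world satisfying $\Box\beta$ has a successor $w$ falsifying $\iota(\psi,\chi)$. A new root that sees $w$, and in the transitive cases also the successors of $w$, satisfies $\Box\beta\wedge\Box\psi\wedge\neg\Box\chi$. Thus (C) holds.

For K45 and KD45, adding a root as above for a single pointed model proves Independence. A world and each of its successors have the same successors. So a modalized formula $M$ is equivalent to $\Box M$ if $M$ holds at worlds without successors, and to $\Box M\wedge\Diamond\top$ otherwise. Thus (B) holds.

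*Negative cases.* None of T, KDB, KTB, S4, and S5 is valid on $\mathfrak F_1$. Adequacy for any of them would give (A), which passes to their common extension S5. This contradicts (1), since $p\to\Box(\Diamond p\to p)$ fails in a two-element cluster.

For KD5, adequacy would give (B). Take a two-element cluster in which $p$ holds at exactly one world. Add three roots, which see the first world, the second world, and both. A modal term true at the first two roots is true at the third. Hence $\Box p\vee\Box\neg p$ is not equivalent to a modal term.

Finally, adequacy passes from $L$ to its least serial extension $L'$. Indeed, $\tau$ entails $\varphi$ in $L'$ iff the term $\tau\wedge\Box^{\le k}\Diamond\top$ entails $\varphi$ in $L$ for some $k$, so covers in $L$ are covers in $L'$. The least serial extensions of KB, KB5, and K5 are KDB, S5, and KD5. ∎

**Proof of Theorem 9.** Consider the S4.3-frame on $\mathbb N$ in which $n$ sees all $m\le n$. Let world $n$ satisfy $\alpha_n$, which is $p\wedge\neg q$, $p\wedge q$, or $\neg p\wedge\neg q$ according as $n$ is $0$, $1$, or $2$ modulo 3. Put $\theta_0=\top$ and $\theta_{n+1}=\Diamond(\alpha_{n+1}\wedge\theta_n)$. By induction, $\theta_n$ holds exactly at the worlds $m\ge n$. The term
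$$\tau_i=\Diamond\theta_{3i+1}\wedge\Box\big(\Diamond\theta_{3i+1}\to(p\leftrightarrow q)\big)$$
entails $p\leftrightarrow q$ in T, and it holds at $3i+1$ and $3i+2$.

If there were a cover, two terms $\tau_i,\tau_j$ with $i<j$ would entail the same basic implicant $\pi$. As $\pi$ holds at $3i+1$ and $3i+2$, it is a modal term. Its boxes hold at $3j+1$ and its diamonds at $3i+2$, so it holds at $3i+3$. But $p\leftrightarrow q$ fails there. ∎

For Theorem 13, fix a standard fusion $L$. We need two lemmas.

**Lemma 13.1** *Let $x$ and $y$ be pre-models.*

1. *$x^*$ is based on an $L$-frame.*
2. *If $x$ is based on an $L$-frame, then $x$ and $x^*$ satisfy the same formulae.*
3. *If $x\sim_{V,k}y$, then $x^*\sim_{V,k}y^*$.*

*Proof.* Note that $\mathfrak M_0$ is a generated submodel of both $x$ and $x^*$.

(1) Seriality, and transitivity for K4, KD4, and S4, follow from Definition 11. The loops and reverse edges needed in the first four rows of Figure 1 are explicitly present. For the last three rows, group the paths $s$ by the value $t$ of $s^a$. No $a$-edge leaves a group. For K45 and KD45, $t$ sees its $a$-children, which form a cluster. For KB5 and S5, $t$ is $a$-isolated or forms a cluster with its $a$-children. For K5 and KD5, $t$ sees its $a$-children, which lie in the cluster formed by them and their $a$-children. Each group thus satisfies the conditions of $L_a$.

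(2) Map each path to its last world, and each world of $\mathfrak M_0$ to itself. We check that this is a bounded morphism. For the first four rows this is immediate. For the next two, a world of a transitive Euclidean frame has the same successors as each of its successors, and in a KB5-frame a world with a successor is reflexive. For the last row, let $R$ be Euclidean and let $D$ be the set of worlds reached from $w$ in exactly two steps. Then $D$ contains all successors of $w$, and the set of successors of each member of $D$ is $D$.

(3) Say that paths $w_0,a_1,\dots,w_m$ in $x$ and $w'_0,a_1,\dots,w'_m$ in $y$, with the same labels, *match* if $m\le k$ and $w_i\sim_{V,k-i}w'_i$ for all $i$. We show by induction on $j$ that matching paths $s,s'$ of length $m\le k-j$ satisfy $s\sim_{V,j}s'$ in the completions. They agree on $V$, which settles $j=0$.

Let $j\ge1$, and consider an $a$-successor of $s$. If it lies in $\mathfrak M_0$, then $w_m\sim_{V,k-m}w'_m$ provides a $\sim_{V,j-1}$-equivalent $a$-successor of $s'$.

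Otherwise it is a path $t$. In every row of Figure 1, $t$ has length at most $m+1\le k$ and is obtained by appending zero or more steps to a prefix of $s$. The permitted prefix and labels depend only on the labels of $s$ and on whether $s^a$ has an $a$-child. These data are the same for $s'$, because $m<k$. Each appended step starts at a position below $k$, and so can be matched in $y$. We obtain an $a$-successor of $s'$ that matches $t$, and the induction hypothesis applies.

The converse direction is symmetric. Taking $m=0$ and $j=k$ proves (3). ∎

**Lemma 13.2** *Let $\varphi$ be over the finite set $V$ and have depth at most $k$, where $k\ge1$. For every consistent stable term $\kappa$ that entails $\varphi$, there is a stable term $\pi$ over $V$, of depth at most $k+1$, with $\kappa\models\pi\models\varphi$.*

*Proof.* Write $\kappa=\alpha\wedge\bigwedge_a(\Box_a\beta_a\wedge\bigwedge_i\Diamond_a\delta_{a,i})$. Put $k_a=k$ if $a$ is direct, and $k_a=k-1$ otherwise. An *$a$-witness* is an $a$-successor of the root of a pre-model satisfying $\kappa$. Let $B_a$ be the disjunction of the $(V,k_a)$-types of all $a$-witnesses. Let $D_{a,i}$ be the corresponding disjunction for the $a$-witnesses that satisfy $\delta_{a,i}$. Let $\alpha_V$ consist of the literals of $\alpha$ over $V$, and put
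$$\pi=\alpha_V\wedge\bigwedge_a\Big(\Box_aB_a\wedge\bigwedge_i\Diamond_aD_{a,i}\Big).$$
Every pre-model satisfying $\kappa$ satisfies $\pi$. In particular, $\kappa\models\pi$.

Let $x$ be a pre-model satisfying $\pi$. We construct a pre-model $y\Vdash\kappa$ with $y\sim_{V,k}x$. For each $a$-successor of the root of $x$, choose an $a$-witness of the same $(V,k_a)$-type. For each $i$, also choose an $a$-witness that satisfies $\delta_{a,i}$ and has the $(V,k_a)$-type of some such successor. These choices are possible because $x\Vdash\pi$.

Take the disjoint union of the submodels generated by the chosen witnesses. Add a root whose valuation satisfies $\alpha$ and agrees with $x$ on $V$. Its $a$-successors are the chosen $a$-witnesses and, if $L_a$ is K4, KD4, or S4, their $a$-successors. The result $y$ is a pre-model. By condition 3 of Definition 11, the additional successors are also $a$-witnesses. All $a$-witnesses satisfy $\beta_a$, so $y\Vdash\kappa$.

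To see that $y\sim_{V,k}x$, only the additional successors need attention. Each is an $a$-successor of a witness that is $\sim_{V,k}$-equivalent to an $a$-successor $w'$ of the root of $x$. It is therefore $\sim_{V,k-1}$-equivalent to an $a$-successor of $w'$. By condition 3, that world is an $a$-successor of the root of $x$, as required.

Since $\kappa$ is stable, $y^*\Vdash\kappa$. By Lemma 13.1(1), $y^*$ satisfies $\pi$ and $\varphi$. By Lemma 13.1(3), $x^*\sim_{V,k}y^*$, so $x^*\Vdash\varphi$. If $x$ is based on an $L$-frame, then $x\Vdash\varphi$ by Lemma 13.1(2). This proves $\pi\models\varphi$.

It remains to show that $x^*\Vdash\pi$. The formula $\alpha_V$ and the conjuncts for non-direct modalities have depth at most $k$, so they transfer from $y^*$. Let $a$ be direct. The root of $x^*$ has the same $a$-successors as the root of $x$, except that it also sees itself if $L_a$ is T or S4. So we need only check that $x^*\Vdash B_a$ in these two cases. But then the root of $y^*$ sees itself and is an $a$-witness. Its $(V,k)$-type, which is also that of $x^*$, is a disjunct of $B_a$. ∎

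**Proof of Theorem 13.** Propositional literals, the empty conjunction, and $\Diamond_a\bot$ are stable. Stability is preserved by conjunction and by permutations of variables.

Every formula is equivalent to a disjunction of consistent $(V,k)$-types, so we next show that such a type $\chi$ is stable. It holds in some $x$ based on an $L$-frame. If a pre-model $y$ satisfies $\chi$, then $y\sim_{V,k}x$. By Lemma 13.1, $y^*\sim_{V,k}x^*\sim_{V,k}x$, so $y^*\Vdash\chi$. We thus have a basic term system.

Adequacy and the bounds follow from Lemma 13.2, as there are finitely many non-equivalent formulae over $V$ of depth at most $k+1$. For $d=0$, the depth bound follows from Theorem 14(1), which is proved independently below.

To decide whether a basic term over $V$ of depth at most $k$ is stable, compute a finite pointed model on an $L$-frame for each consistent $(V,k)$-type. This is possible by decidability and the finite model property. Use these models in place of the witnesses in the construction of $y$ in Lemma 13.2. This gives a computable finite list of finite pre-models such that every pre-model is $\sim_{V,k}$-equivalent to one on the list. By Lemma 13.1(3), it suffices to test stability on the list. The completions are finitely branching and effectively given, so formulae can be evaluated in them.

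Finally, enumerate the basic terms over $var(\varphi)$ of depth at most $d+1$, up to equivalence in multi-modal $\mathcal K$, which preserves stability. Keep the stable ones that entail $\varphi$, and select the weakest. Prime implicates are obtained by duality. ∎

**Proof of Theorem 14.** (1) Let $\kappa$ be a consistent stable implicant of a propositional formula $\varphi$, and let $\alpha$ be its propositional part. Take a model of $\kappa$ on an $L$-frame, and add a new root with the same successors and any valuation satisfying $\alpha$. This is a pre-model satisfying $\kappa$. Its completion satisfies $\kappa$ and hence $\varphi$. So $\alpha$ entails $\varphi$ propositionally. Since propositional terms are stable, the two notions of prime implicant agree.

(2) Suppose that a stable term $\kappa$ entails neither $\Box_ap$ nor $\Box_aq$. Take disjoint countermodels on $L$-frames. Add a root that has the valuation of one of their roots and, for every modality, the successors of both. This is a pre-model satisfying $\kappa$. Its completion satisfies $\kappa\wedge\Diamond_a\neg p\wedge\Diamond_a\neg q$.

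(3) Only the first row of Figure 1 is used. The roots of $x$ and $x^*$ have the same valuation and the same successors, so every basic term is stable. ∎

**Proof of Theorem 16.** Suppose that some basic term system is adequate. Let $A(p,q)$ be the formula
$$p\wedge q\wedge\Diamond^{\le4}\top\wedge\Box\Box\bot\wedge\Diamond(p\wedge q)\wedge\Diamond(p\wedge\neg q)\wedge\Diamond(\neg p\wedge q)\wedge\Diamond(\neg p\wedge\neg q).$$
For the unimodal logic, omit $\Diamond^{\le4}\top$. If there are other roles, add that neither the root nor its successors have successors along them. Over $\{p,q\}$, this formula has exactly one point-generated model up to isomorphism, which we call $x_0$.

By Definition 1, $A(p,q)$ has a consistent implicant. By Lemma 4, it has one over $\{p,q\}$, and such an implicant must be equivalent to $A(p,q)$. Hence $A(p,q)$ is a term. By closure under renaming and conjunction, so is
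$$\tau=A(r,s)\wedge A(p,r)\wedge A(p,s)\wedge A(q,r)\wedge A(q,s).$$

In a model of $\tau$, the four successors realize the four valuations of $r,s$. Two distinct successors that agree on $r$ or on $s$ must differ on $p$. So, on the successors, $p$ is either the exclusive or of $r$ and $s$ or its negation. The same holds for $q$, and the two choices are independent. Therefore $\tau$ entails
$$\varphi=\Box(p\leftrightarrow q)\vee\Box(p\leftrightarrow\neg q).$$
Moreover, $\tau$ has a model $x_1$ whose successors realize $p\wedge q$ and $\neg p\wedge\neg q$ twice each, and a model $x_2$ whose successors realize $p\wedge\neg q$ and $\neg p\wedge q$ twice each.

By Lemma 4, there is a basic term $\pi$ over $\{p,q\}$ with $\tau\models\pi\models\varphi$. In $x_0$, $x_1$, and $x_2$, the successors of the root have no successors, so the truth of a formula $\psi$ over $\{p,q\}$ at one of them depends only on its valuation. The number of successors satisfying $\psi$ in $x_0$ is thus the average of the corresponding numbers in $x_1$ and $x_2$.

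Every non-propositional basic literal for this role is an upper or lower bound on such a number. The three roots agree on $p$, $q$, and all literals for other roles. Since $\pi$ holds in $x_1$ and $x_2$, it holds in $x_0$. But $x_0$ falsifies $\varphi$. ∎

## References

Bienvenu, M. (2008). Prime implicate normal form for $\mathcal{ALC}$ concepts. In *Proceedings of AAAI-08*, pp. 412–417.

Bienvenu, M. (2009). Prime implicates and prime implicants: From propositional to modal logic. *Journal of Artificial Intelligence Research*, 36, 71–128. arXiv:1401.3475.

Bienvenu, M., Fargier, H., & Marquis, P. (2010). Knowledge compilation in the modal logic S5. In *Proceedings of AAAI-10*.

Blackburn, P., de Rijke, M., & Venema, Y. (2001). *Modal Logic*. Cambridge University Press.

Darwiche, A., & Marquis, P. (2002). A knowledge compilation map. *Journal of Artificial Intelligence Research*, 17, 229–264.

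Fang, L., Wang, K., Wang, Z., & Wen, X. (2018). Knowledge compilation in multi-agent epistemic logics. arXiv:1806.10561.

Fine, K. (1975). Normal forms in modal logic. *Notre Dame Journal of Formal Logic*, 16, 229–237.

Gabbay, D., Kurucz, A., Wolter, F., & Zakharyaschev, M. (2003). *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier.

Geiger, D. (1968). Closed systems of functions and predicates. *Pacific Journal of Mathematics*, 27, 95–100.

Lemmon, E. J., & Scott, D. (1977). *An Introduction to Modal Logic*. Blackwell.

Makinson, D. (1971). Some embedding theorems for modal logic. *Notre Dame Journal of Formal Logic*, 12, 252–254.

Marquis, P. (2000). Consequence finding algorithms. In *Handbook of Defeasible Reasoning and Uncertainty Management Systems*, Vol. 5, pp. 41–145. Kluwer.

Raut, M. K. (2015). Computing theory prime implicates in modal logic. arXiv:1512.08366.

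Santocanale, L. (2008). Completions of μ-algebras. *Annals of Pure and Applied Logic*, 154, 27–50.

Schild, K. (1991). A correspondence theory for terminological logics: Preliminary report. In *Proceedings of IJCAI-91*, pp. 466–471.
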